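# A short proof that the piecewise-linear and offer-set Lagrangian bounds coincide in choice network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic program for network revenue management (RM) under customer choice has a state space that grows exponentially with the number of resources. Two ways to bound its value are a linear program over separable piecewise-linear value functions and a Lagrangian relaxation with multipliers indexed by offer sets. Kunnumkal and Talluri proved that these bounds agree for every discrete-choice model. The piecewise-linear bound can therefore be computed by a linear program whose size depends on the sum of the capacities instead of their product, although it remains exponential in the number of products. We give a short, self-contained proof of their theorem. An explicit formula turns any feasible solution of the piecewise-linear program into Lagrange multipliers, and two inequalities verify it. The proof needs no duality, no integrality of polyhedra and no monotonicity of the value functions. It also shows that the two linear programs admit exactly the same value function approximations.

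## 1 Introduction and literature review

In network revenue management a firm holds fixed stocks of perishable resources, such as seats on flight legs, and sells products that each consume one or more of them. When customers choose among the products on display, as in Talluri and van Ryzin [11], the firm must select an offer set in every period. The state of the resulting dynamic program is the whole vector of remaining capacities, so in practice one works with approximations.

Liu and van Ryzin [8] study a deterministic linear programming approximation. Tighter upper bounds come from the method of Schweitzer and Seidmann [10], which restricts the linear program of the dynamic program to a class of value functions. Zhang and Adelman [13] use affine functions, and Meissner and Strauss [9] use separable piecewise-linear ones. For independent demands, Kunnumkal and Talluri [6] identify the piecewise-linear bound with a Lagrangian bound.

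This paper concerns the corresponding theorem for general choice models, Proposition 3 of Kunnumkal and Talluri [5] (see also their later article [7]). Let $\mathcal J$ be the set of products, $\tau$ the number of periods and $r_i^1$ the initial capacity of resource $i$. The piecewise-linear program has a constraint for each period, offer set and capacity vector. The theorem says that its optimal value equals that of a Lagrangian relaxation with offer-set multipliers, which is a linear program with $\mathcal O(2^{|\mathcal J|}\tau\sum_i r_i^1)$ constraints.

The proof in [5] begins with an induction that establishes monotonicity and concavity of an optimal solution. It then relaxes the separation problem and closes the gap through exchange arguments on optimal solutions with a minimal set of binding constraints. Vossen and Zhang [12] obtain a reduced piecewise-linear program by Dantzig–Wolfe reformulation. Brown and Zhang [3] compare the two kinds of bound for general weakly coupled dynamic programs, through the integrality gaps of the separation problems.

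Our proof fixes the offer set first. The capacity vectors at which that set can be offered form a Cartesian product, so the tightest constraint is found one resource at a time. The resulting minima, less their values at the empty offer set, are the required multipliers. Nothing has to be known about optimal solutions, and no auxiliary optimization problem over the multipliers is solved.

The ingredients have precedents.

- Minimizing one coordinate at a time for each fixed action is the simplest case of the variable elimination that Guestrin, Koller, Parr and Venkataraman [4] use for factored Markov decision processes.
- Closest in spirit, Bertsimas and Mišić [2] introduce a relaxation of decomposable Markov decision processes with action-indexed multipliers. As we recall it, they also show that it matches the separable approximate linear program in their discounted model, where all actions are available in all states.
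- The easy half of the theorem is the argument of Adelman and Mersereau [1] and of Lemma 2 in [5].
- A shift of the value functions by cumulated constants appears at the end of the proof in [5], where the constants come from an auxiliary linear program.

Our contribution is to see that the elimination step, followed by a subtraction at the empty offer set, proves the whole theorem. The subtraction is what yields the particular relaxation of [5], in which an offer set pays only the resources it uses and one additional account. Our detailed comparison is with [5]; we have not checked the proofs in [2, 3, 7, 12] line by line. No result from any of these papers is used in our proofs.

In §2 we set up the model and the piecewise-linear program, and in §3 the Lagrangian relaxation. In §4 we prove the theorem and derive a formula for the separation problem. We conclude in §5.

## 2 Model and notation

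We mostly keep the notation of [5]. The resources are $i\in\mathcal I=\{1,\dots,m\}$, the products are $j\in\mathcal J$, and the periods are $t=1,\dots,\tau$. A sale of product $j$ earns $f_j$ and consumes one unit of each resource in $\mathcal I_j\subseteq\mathcal I$. The remaining capacity of resource $i$ lies in $\mathcal R_i=\{0,\dots,r_i^1\}$, and $\mathcal R=\prod_i\mathcal R_i$.

### 2.1 Demand model

At most one sale occurs in a period. If the set $S\subseteq\mathcal J$ is offered, product $j$ is sold with probability $P_j(S)\ge 0$, which includes the probability that a customer arrives. We assume only that $P_j(S)=0$ for $j\notin S$ and that $\sum_jP_j(S)\le1$. Let

$$
R(S)=\sum_{j\in S}P_j(S)f_j,\qquad \varrho_i(S)=\sum_{j\in S:\ i\in\mathcal I_j}P_j(S),\qquad \mathcal I_S=\bigcup_{j\in S}\mathcal I_j .
$$

These are the expected revenue of $S$, its expected consumption of resource $i$, and the set of resources it uses. If $i\notin\mathcal I_S$ then $\varrho_i(S)=0$, and we omit any term multiplied by it. With this convention no function is ever evaluated at a negative capacity.

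### 2.2 Choice dynamic program

The set $S$ can be offered when every resource in $\mathcal I_S$ has a unit left. Thus it can be offered exactly at the capacity vectors in

$$
\mathcal A(S)=\prod_i\mathcal A_i(S),\qquad 
\mathcal A_i(S)=\begin{cases}\mathcal R_i\setminus\{0\}& i\in\mathcal I_S,\\ \mathcal R_i& i\notin\mathcal I_S.\end{cases}\tag{1}
$$

In [5] the conditions $\boldsymbol r\in\mathcal A(S)$ and $r_i\in\mathcal A_i(S)$ are written $S\subset\mathcal Q(\boldsymbol r)$ and $S\subset\mathcal Q_i(r_i)$.

With $\boldsymbol e^i$ the $i$th unit vector and $V_{\tau+1}=0$, the optimal revenue-to-go satisfies

$$
V_t(\boldsymbol r)=\max_{S:\ \boldsymbol r\in\mathcal A(S)}\Big\{\sum_{j\in S}P_j(S)\Big[f_j+V_{t+1}\Big(\boldsymbol r-\sum_{i\in\mathcal I_j}\boldsymbol e^i\Big)-V_{t+1}(\boldsymbol r)\Big]+V_{t+1}(\boldsymbol r)\Big\}.\tag{2}
$$

### 2.3 Piecewise-linear approximation

The piecewise-linear approximation substitutes $\sum_iv_{i,t}(r_i)$ for $V_t(\boldsymbol r)$ in (2) and replaces the equality by "$\ge$". This gives the constraints

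$$
\sum_iv_{i,t}(r_i)\ \ge\ \sum_{j\in S}P_j(S)\Big[f_j+\sum_{i\in\mathcal I_j}\big(v_{i,t+1}(r_i-1)-v_{i,t+1}(r_i)\big)\Big]+\sum_iv_{i,t+1}(r_i).
$$

To group the terms by resource, define for $x\in\mathcal A_i(S)$ the *residual*

$$
D^v_{i,t}(x,S)=v_{i,t}(x)-v_{i,t+1}(x)+\varrho_i(S)\big[v_{i,t+1}(x)-v_{i,t+1}(x-1)\big].\tag{3}
$$

Exchanging the sums over $j$ and $i$, we can write the piecewise-linear program as

$$
\begin{aligned}
V^{PL}=\min_v\quad&\sum_iv_{i,1}(r_i^1)\\
(PL)\qquad\text{s.t.}\quad&\sum_iD^v_{i,t}(r_i,S)\ge R(S)\qquad\forall t,\ S,\ \boldsymbol r\in\mathcal A(S),\\
&v_{i,\tau+1}(\cdot)=0 .
\end{aligned}\tag{4}
$$

The minimum is attained. Indeed, $v_{i,t}(x)=(\tau+1-t)\max_SR(S)$ is feasible, and the constraints for $S=\emptyset$ make the objective nonnegative.

Two properties can be read off from (1) and (3).

**(A)** If $i\notin\mathcal I_S$, then $\mathcal A_i(S)=\mathcal A_i(\emptyset)$ and $D^v_{i,t}(x,S)=D^v_{i,t}(x,\emptyset)$.

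**(B)** Adding a constant $a_t$ to the function $v_{i,t}(\cdot)$, for each $t$, adds $a_t-a_{t+1}$ to $D^v_{i,t}(x,S)$.

## 3 Lagrangian relaxation with offer-set multipliers

The relaxation of [5] divides the revenue $R(S)$ among the resources that $S$ uses and an additional account $\phi$. The admissible divisions, with no restriction on signs, are

$$
\Lambda=\Big\{\lambda\ \Big|\ \lambda_{i,S,t}=0\ \text{ for } i\notin\mathcal I_S,\quad\lambda_{\phi,S,t}+\sum_i\lambda_{i,S,t}=R(S)\quad\forall S,t\Big\}.
$$

Given $\lambda\in\Lambda$, each resource and the account $\phi$ choose their offer sets separately:

$$
\vartheta^\lambda_{i,t}(x)=\max_{S:\ x\in\mathcal A_i(S)}\Big\{\lambda_{i,S,t}+\varrho_i(S)\,\vartheta^\lambda_{i,t+1}(x-1)+\big(1-\varrho_i(S)\big)\,\vartheta^\lambda_{i,t+1}(x)\Big\},\tag{5}
$$

$$
\vartheta^\lambda_{\phi,t}=\max_S\lambda_{\phi,S,t}+\vartheta^\lambda_{\phi,t+1},\tag{6}
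$$

with all values zero at $t=\tau+1$. The Lagrangian bound is

$$
V^{LRo}=\min_{\lambda\in\Lambda}\Big\{\vartheta^\lambda_{\phi,1}+\sum_i\vartheta^\lambda_{i,1}(r_i^1)\Big\}.
$$

Replacing the recursions by inequalities gives the linear program $(LRo)$: minimize $u_{\phi,1}+\sum_iu_{i,1}(r_i^1)$ over $\lambda\in\Lambda$ and over $u$ vanishing at $t=\tau+1$, subject to

$$
D^u_{i,t}(x,S)\ge\lambda_{i,S,t}\qquad\forall i,\ t,\ S,\ x\in\mathcal A_i(S),\tag{7}
$$

$$
u_{\phi,t}-u_{\phi,t+1}\ge\lambda_{\phi,S,t}\qquad\forall t,\ S.\tag{8}
$$

The following standard fact shows that the optimal value of $LRo$ is $V^{LRo}$.

**Lemma 1.** *For each $\lambda\in\Lambda$, $\vartheta^\lambda$ is the componentwise smallest $u$ such that $(u,\lambda)$ is feasible for $LRo$.*

*Proof.* Constraints (7) and (8) say that $u$ satisfies (5) and (6) with "$\ge$" in place of "$=$". In particular $(\vartheta^\lambda,\lambda)$ is feasible. Since $0\le\varrho_i(S)\le1$, the right sides of (5) and (6) are nondecreasing in the values at $t+1$. Backward induction on $t$ then gives $u\ge\vartheta^\lambda$ whenever $(u,\lambda)$ is feasible. □

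Apart from the boundary conditions and the multipliers fixed at zero, $LRo$ has at most $2^{|\mathcal J|}\tau\big(\sum_i(r_i^1+1)+2\big)$ constraints. For positive capacities this is $\mathcal O(2^{|\mathcal J|}\tau\sum_ir_i^1)$, and the number of variables is of at most the same order.

## 4 Equivalence of the two bounds

The equality in the next proposition is the theorem of Kunnumkal and Talluri [5].

**Proposition 1.** *For any choice model as in §2.1 and any nonnegative integer capacities,*

$$V^{PL}=V^{LRo}.$$

*More precisely, consider the identity*

$$
\sum_iv_{i,t}(r_i)=u_{\phi,t}+\sum_iu_{i,t}(r_i)\qquad\forall t,\ \boldsymbol r\in\mathcal R.\tag{9}
$$

*(i) For every $(u,\lambda)$ feasible for $LRo$, there is a $v$ feasible for $PL$ that satisfies (9).*

*(ii) For every $v$ feasible for $PL$, there is a $(u,\lambda)$ feasible for $LRo$ that satisfies (9).*

### 4.1 The idea

Think of the smallest residual of resource $i$ under offer set $S$ as the amount that the resource can absorb out of $R(S)$. By (1), $PL$ asks only that these amounts add up to at least $R(S)$. They fail to be admissible multipliers because a resource that $S$ does not use may absorb a nonzero amount. By (A), however, that amount is the same for all such $S$. We can therefore take it from the resource once and for all, and give it to $\phi$.

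### 4.2 Proof of Proposition 1

At $t=1$ and $\boldsymbol r=\boldsymbol r^1$, the two sides of (9) are the two objective functions. So it suffices to prove (i) and (ii).

*Part (i).* Put $v_{1,t}(x)=u_{1,t}(x)+u_{\phi,t}$, and $v_{i,t}=u_{i,t}$ for $i\ne1$. Then (9) and the boundary condition hold. For $\boldsymbol r\in\mathcal A(S)$, property (B) and constraints (7) and (8) give

$$
\sum_iD^v_{i,t}(r_i,S)=u_{\phi,t}-u_{\phi,t+1}+\sum_iD^u_{i,t}(r_i,S)\ \ge\ \lambda_{\phi,S,t}+\sum_i\lambda_{i,S,t}=R(S).
$$

*Part (ii).* Suppose first that every $r_i^1\ge1$, so that all the sets $\mathcal A_i(S)$ are nonempty. Let

$$
\mu_{i,t}(S)=\min_{x\in\mathcal A_i(S)}D^v_{i,t}(x,S).\tag{10}
$$

Choose a minimizer for each $i$. By (1) these minimizers form a vector in $\mathcal A(S)$, and constraint (4) at that vector reads

$$
\sum_i\mu_{i,t}(S)\ge R(S).\tag{11}
$$

Now define

$$
\lambda_{i,S,t}=\mu_{i,t}(S)-\mu_{i,t}(\emptyset),\qquad\lambda_{\phi,S,t}=R(S)-\sum_i\lambda_{i,S,t},\tag{12}
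$$

$$
u_{i,t}(x)=v_{i,t}(x)-\sum_{k=t}^\tau\mu_{i,k}(\emptyset),\qquad u_{\phi,t}=\sum_i\sum_{k=t}^\tau\mu_{i,k}(\emptyset).\tag{13}
$$

By (A), $\lambda_{i,S,t}=0$ for $i\notin\mathcal I_S$, so $\lambda\in\Lambda$. Identity (9) and the boundary conditions are immediate from (13). Constraint (7) follows from (B) and (10):

$$
D^u_{i,t}(x,S)=D^v_{i,t}(x,S)-\mu_{i,t}(\emptyset)\ \ge\ \lambda_{i,S,t}.
$$

Constraint (8) follows from (11):

$$
\lambda_{\phi,S,t}=R(S)-\sum_i\mu_{i,t}(S)+\sum_i\mu_{i,t}(\emptyset)\ \le\ \sum_i\mu_{i,t}(\emptyset)=u_{\phi,t}-u_{\phi,t+1}.
$$

If some initial capacities are zero, the construction changes only for sets $S$ that use such a resource $l$. For these, $\mathcal A_l(S)$ is empty, so (7) places no condition on $\lambda_{l,S,t}$. Keep (13), keep the first formula in (12) wherever $\mathcal A_i(S)\neq\emptyset$, and set $\lambda_{\phi,S,t}=u_{\phi,t}-u_{\phi,t+1}$. Then choose the unconstrained multipliers so that the total is $R(S)$. □

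*Example 1:* We apply the construction to the instance that [5, Example 2] uses to show that $\phi$ is needed. There is one period, and there are two resources of unit capacity. Product $i$ uses resource $i$ alone, and

$$R(\{1\})=50,\qquad R(\{2\})=51,\qquad R(\{1,2\})=100.$$

Here $D^v_{i,1}(x,S)=v_{i,1}(x)$. An optimal solution of $PL$, of value 100, is $v_{1,1}(1)=v_{2,1}(1)=50$, $v_{1,1}(0)=1$ and $v_{2,1}(0)=0$.

Thus $\mu_{1,1}(\emptyset)=1$ and $\mu_{2,1}(\emptyset)=0$. Formula (12) pays 49 to resource 1 whenever it is used, 50 to resource 2 whenever it is used, and 1 to $\phi$ for each nonempty offer set. The Lagrangian value is $49+50+1=100$. Without $\phi$, the two singleton offer sets would force a value of at least $50+51=101$.

### 4.3 The separation problem

The largest violation of (4) in period $t$ is

$$
\Phi_t(v)=\max_{S,\ \boldsymbol r\in\mathcal A(S)}\Big\{R(S)-\sum_iD^v_{i,t}(r_i,S)\Big\}.
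$$

Its Lagrangian relaxation is

$$
\Pi_t(v)=\min_{\lambda\in\Lambda}\Big\{\max_S\lambda_{\phi,S,t}+\sum_i\max_{S,\ x\in\mathcal A_i(S)}\big[\lambda_{i,S,t}-D^v_{i,t}(x,S)\big]\Big\}.
$$

Most of the work in [5] goes into showing that these two quantities are equal, with the help of monotonicity of $v$. We did not need that equality, but the same multipliers prove it for every $v$.

**Proposition 2.** *Suppose that every $r_i^1\ge1$. For any $v$, feasible or not, with $\mu$ given by (10),*

$$
\Phi_t(v)=\Pi_t(v)=\max_S\Big\{R(S)-\sum_i\mu_{i,t}(S)\Big\},
$$

*and the multipliers (12) attain the minimum in $\Pi_t(v)$.*

*Proof.* The formula for $\Phi_t(v)$ follows from (1). The expression minimized in $\Pi_t(v)$ equals

$$
\max_S\lambda_{\phi,S,t}+\sum_i\max_S\big[\lambda_{i,S,t}-\mu_{i,t}(S)\big].
$$

Evaluating all the maxima at one common set $S$ shows that this is at least $\Phi_t(v)$ for every $\lambda\in\Lambda$. The multipliers (12) lie in $\Lambda$ by (A). For them, the first maximum is $\Phi_t(v)+\sum_i\mu_{i,t}(\emptyset)$ and the $i$th term of the sum is $-\mu_{i,t}(\emptyset)$. The total is $\Phi_t(v)$. □

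Once $R(S)$ and $\varrho_i(S)$ are tabulated, a most violated constraint for a given period can therefore be found with $\mathcal O(2^{|\mathcal J|}\sum_ir_i^1)$ arithmetic operations and comparisons.

## 5 Conclusions

The equality of the piecewise-linear and offer-set Lagrangian bounds rests on two features of the model. Each offer set is available on a Cartesian product of capacity levels, and a resource is unaffected by the offer sets that do not use it. The first lets us minimize the residuals separately. The second lets us make the multipliers of unused resources vanish, and this is the role of the account $\phi$.

Because Proposition 1 matches all feasible solutions, the two linear programs also give the same bound at every other state and period. The proof does not affect the factor $2^{|\mathcal J|}$ in the size of $LRo$, so the reduction remains most useful when the number of products under consideration is small.
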